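# Event-Triggered Consensus of Planar Agents with Saturated Output and Directed Topologies Is Undecidable at the Saturation Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Zhang, Yang, Wu and Johansson studied single integrators whose outputs saturate at a level $h$ and are broadcast under exponentially decaying thresholds. On a digraph with a directed spanning tree, they proved consensus when every coordinate of the weighted initial average lies in $(-h,h)$. We show that this condition cannot be completed to a necessary and sufficient one that an algorithm can check. For two-dimensional states and one fixed weighted digraph, consensus is undecidable from the rational initial states and threshold gains when one coordinate of the average equals $h$. Under continuous communication, such a coordinate is decided by solving a linear system. For scalar states, linear output and certain fixed strongly connected digraphs, we also show that no algorithm decides whether a given agent ever triggers, or separates fast from slow exponential convergence. The proofs use specially constructed initial states from which the triggering errors simulate a counter machine.

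## 1 INTRODUCTION

Sensors have a limited range, and a consensus protocol fed with saturated outputs can stop short of agreement. It is therefore natural to ask exactly which initial states lead to consensus. For continuous communication, Lim and Ahn [2] answered this on connected undirected graphs and strongly connected digraphs: a weighted average $\nu$ of the initial states has to lie within the saturation limits. Directed networks with unequal limits are treated in [3].

Event-triggered control replaces continuous communication by occasional broadcasts; see the survey [4]. A standard rule, introduced for consensus in [5], compares each agent's sampling error with an exponentially decaying threshold. Yi et al. [1] extended this rule to nonlinear outputs and digraphs, with freely chosen parameters. For saturation at level $h$, they proved consensus if $|\nu_l|\le h$ for all coordinates $l$ and the digraph is strongly connected, and if $|\nu_l|<h$ for all $l$ and it has a directed spanning tree. The necessary condition they state is $|\nu_l|\le h$. The case $|\nu_l|=h$ with a spanning tree is thus left open. They also ask how the threshold parameters determine the inter-event times and the decay rate.

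In this paper, we prove that neither question has a general algorithmic answer.

- For two-dimensional agents with the standard saturation, consensus at $\nu=(h,0)$ is undecidable on one fixed digraph (Theorem 2). All initial states lie in the unsaturated range, all thresholds decay at the same rate, and all but two thresholds coincide. The corresponding question for continuous communication reduces to linear algebra (Proposition 1).
- For scalar agents with linear output on a fixed strongly connected digraph, it is undecidable whether a given agent triggers after time zero, even with identical thresholds. With unequal threshold gains, fast and slow convergence cannot be told apart either (Theorem 1).

The closest earlier result that we know is Chazelle's proof that influence systems are Turing complete [6]. There the agents average over a graph chosen by programmable tests on the state. Undecidability is also known for saturated linear systems [7, 8] and for systems with piecewise constant derivatives [9]. In our setting the graph never changes, the weights are nonnegative scalars, and the agents that compute never saturate. The only nonlinearity available to them is the triggering error. When a decaying signal is far above its threshold, this error is a sawtooth whose mean is nearly half the threshold times the sign of the signal. We turn this bias into an imperfect relay, and we run a machine on such relays at a growing scale, so that the relative errors are summable.

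Several devices are borrowed. Negated copies of agents appear in [6], machine steps written with saturations in [7], and two register banks alternating under a clock in [10]. Simulation that tolerates errors is developed in [11], and a recent undecidability proof for Hawkes processes also controls errors at large amplitude [12].

Section 2 collects the preliminaries. Section 3 builds the simulation, and Section 4 proves the main results. Section 5 gives a small example, and Section 6 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the maximum norm or its induced matrix norm. We write $\mathbf 1$ for the all-ones vector, $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. The function $\operatorname{sgn}$, with $\operatorname{sgn}0=0$, acts componentwise. A hat denotes the most recently broadcast value. Constants in $O(\cdot)$ may depend on the network, but never on time or on the initial state.

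## 2 PRELIMINARIES

### 2.1 Algebraic Graph Theory

Agent $i$ *listens* to agent $j\ne i$ with weight $a_{ij}\ge0$. The Laplacian $L$ is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. Suppose that the digraph has a directed spanning tree, and let $\mathcal R$ be the set of roots of such trees. Then $\mathcal R$ is strongly connected, its agents listen only to each other, and $\ker L$ is spanned by $\mathbf 1$. There is a unique probability vector $\xi$ with $\xi^\top L=0$, and its support is $\mathcal R$.

### 2.2 Multi-Agent Systems with Nonlinear Output

The closed-loop system of [1] is
$$\dot x_i=-\sum_{j}L_{ij}\hat y_j,\qquad y_i=g(x_i),\qquad x_i\in\mathbb R^p. \tag{1}$$
Here $g$ acts componentwise. It will be either the identity or $\operatorname{sat}(x)=\max\{-1,\min\{x,1\}\}$, so that $h=1$. Every agent broadcasts at time $0$. Agent $i$ broadcasts again as soon as
$$\|\hat y_i(t)-y_i(t)\|^2=\alpha_ie^{-\beta_it}, \tag{2}$$
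where $\alpha_i,\beta_i>0$. We call $\sqrt{\alpha_i}e^{-\beta_it/2}$ its *threshold* and each broadcast an *event*. In [1], an agent stays silent if its error touches the threshold without crossing it. Remark 3 covers that reading.

On a bounded time interval, the outputs are Lipschitz and the thresholds are bounded away from zero. Hence there is a unique execution, and it has no Zeno behavior. The vector $\nu=\sum_i\xi_ix_i(t)$ is constant. *Consensus* means that $x_i(t)\to\nu$ for all $i$.

All our networks have $\beta_i=2$. Any other common rational value is obtained by rescaling time and the weights.

### 2.3 Signed Networks

A *signed network* consists of scalar nodes with
$$\dot x=W\hat x,\qquad -W_{ii}>\sum_{j\ne i}|W_{ij}|, \tag{3}$$
where $W$ is rational. Node $i$ broadcasts at time $0$ and whenever $|\hat x_i-x_i|=\delta_ie^{-t}$.

Its *mirror digraph* has a leader, who listens to nobody, and two agents $i^+,i^-$ for each node $i$. Both use the threshold of node $i$. For $j\ne i$, agent $i^\pm$ listens with weight $|W_{ij}|$ to $j^\pm$ if $W_{ij}>0$, and to $j^\mp$ if $W_{ij}<0$. It listens to the leader with weight $-W_{ii}-\sum_{j\ne i}|W_{ij}|>0$. The leader is therefore the root of a spanning tree.

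**Lemma 1.** (i) Let $p=1$ and $g(x)=x$. Placing the leader at $0$ and agent $i^\pm$ at $\pm x_i(t)$ gives an execution of (1)–(2) on the mirror digraph.

(ii) Every solution of (3) with $|\hat x_i-x_i|\le\delta_ie^{-t}$ for all $i$ tends to $0$ and satisfies
$$\|x(t)\|_\infty\le\|x(0)\|_\infty+\|W\|_\infty\max_i\delta_i .$$

**Proof:** (i) Substitution in (1) shows that the velocity of $i^\pm$ is $\pm(W\hat x)_i$. Its error has the same magnitude as that of node $i$.

(ii) Diagonal dominance gives $\|e^{Wt}\|_\infty\le e^{-ct}$ for some $c>0$. Apply variation of constants to $\dot x=Wx+W(\hat x-x)$. ∎

### 2.4 Counter Machines

A two-counter machine has instructions $1,\dots,I$, and instruction $j$ refers to a counter $\iota(j)\in\{1,2\}$. An instruction $j<I$ either increments its counter and jumps, or branches according to whether the counter is zero and decrements it if not. Instruction $I$ means that the machine has halted, and it changes nothing. By Minsky's theorem [13], there is a machine $\mathcal M$ for which it is undecidable, given $m\in\mathbb N$, whether $\mathcal M$ halts from instruction $1$ with counters $(m,0)$. We fix this machine.

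Encode a configuration by
$$v=(o,n_1,n_2,b_1,\dots,b_I,b'_1,\dots,b'_I).$$
Here $o=1$, and $n_1,n_2$ are the counters. The bit $b_j$ indicates that the current instruction is $j$. The bit $b_j'$ indicates that, in addition, $n_{\iota(j)}=0$. Let $v_k^*$ be the code after $k$ steps on input $m$.

The next value of $b_j$ is an integer combination $\tilde b_j(v)$ of the bits. The next value $\tilde n_i(v)$ of $n_i$ is $n_i$ plus such a combination. Put
$$\{\!\{f\}\!\}=\min\{3f-o,o\}-\min\{3f-o,0\}.$$
For $o>0$, this equals $0$ if $f\le o/3$, and $o$ if $f\ge2o/3$. The map
$$F(v)=\Big(o,\ \tilde n_1,\ \tilde n_2,\ \big(\{\!\{\tilde b_j\}\!\}\big)_j,\ \big(\{\!\{\tilde b_j-\tilde n_{\iota(j)}\}\!\}\big)_j\Big)$$
is defined for all real $v$. It is Lipschitz and positively homogeneous, and $F(v_k^*)=v_{k+1}^*$. We can write
$$F(v)=\Lambda\big(\min\{\phi_i(v),\psi_i(v)\}\big)_{i\in[M]} \tag{4}$$
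with integer linear forms $\phi_i,\psi_i$ and an integer matrix $\Lambda$. Each coordinate of $F$ is one minimum or a difference of two, and no index $i$ is used twice. Finally, let $Hv=2b_I-o$.

**Lemma 2.** There is $\epsilon_*>0$, depending only on $\mathcal M$, with the following property. Suppose that $v_0=v_0^*$ and that $\epsilon_k=\|v_{k+1}-F(v_k)\|_\infty$ satisfies
$$\sum_{k\ge0}(m+k+2)\epsilon_k\le\epsilon_*.$$
Then $Hv_k\ge1/2$ if $\mathcal M$ halts within $k$ steps, and $Hv_k\le-1/2$ otherwise.

**Proof:** The first coordinate $o_k$ of $v_k$ satisfies $|o_{k+1}-o_k|\le\epsilon_k$, so $|o_k-1|\le\epsilon_*$. Let $e_k$ and $e_k'$ be the largest deviations of $v_k$ from $o_kv_k^*$ in the bits and in the counters, respectively.

Suppose that both are below a small constant depending only on $\mathcal M$. Then every argument of $\{\!\{\cdot\}\!\}$ in $F(v_k)$ is within $o_k/3$ of $o_k$ times its value at $v_k^*$, and that value is an integer at most $1$. So the bits of $F(v_k)$ are exactly those of $o_kv_{k+1}^*$. The counters in $v^*_{k+1}$ are at most $m+k+1$. Therefore
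$$e_{k+1}\le2\epsilon_k,\qquad e'_{k+1}\le e_k'+O(e_k)+(m+k+2)\epsilon_k .$$
For small $\epsilon_*$, induction gives $e_k,e_k'=O(\epsilon_*)$ for all $k$. The claim follows because $Hv_k^*=\pm1$, with the plus sign exactly when the machine has halted. ∎

## 3 EVENT-TRIGGERED COMPUTATION

In this section, we construct a signed network that simulates $\mathcal M$. We first obtain relays from triggering errors and then program them.

### 3.1 Relays from Triggering Errors

**Lemma 3.** Let a scalar signal $x$ be broadcast with threshold $e^{-t}$, and put $\varepsilon=e^t(\hat x-x)$. Suppose that $|e^t\dot x+u|\le c$ for a $c$-Lipschitz function $u$, where $c>0$. For $\kappa>0$, define
$$\dot\rho=\kappa(2\varepsilon-\rho),\qquad\rho(0)=\operatorname{sgn}u(0). \tag{5}$$
Then $|\rho|\le2$ and $|\rho-\operatorname{sgn}u|\le K/|u|$ at all times, where $K$ depends only on $c$ and $\kappa$.

**Proof:** The first bound follows from $|\varepsilon|\le1$. For the second, fix $t$. By symmetry and the first bound, we may assume that $\omega=u(t)$ is positive and large.

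Put $t_0=\max\{0,t-\omega/(2c)\}$, so that $u\ge\omega/2$ on $[t_0,t]$. Between events in this interval,
$$\dot\varepsilon=\varepsilon-e^t\dot x=u+O(1)\ge\omega/4 .$$
Thus every subinterval without events has length at most $8/\omega$.

Between consecutive events $t'<t''$ in $[t_0,t]$, the error rises from $0$ to $1$, and $\varepsilon(\tau)=u(t')(\tau-t')+O(1/\omega)$. Its mean over $[t',t'']$ is therefore $1/2+O(1/\omega)$. Allowing for two incomplete intervals, we obtain
$$\Psi(\tau):=\int_\tau^t(2\varepsilon-1)=O\Big(\frac{1+t-\tau}{\omega}\Big),\qquad\tau\in[t_0,t].$$
Solving (5) and integrating by parts gives
$$\rho(t)-1=e^{-\kappa(t-t_0)}\big(\rho(t_0)-1+\kappa\Psi(t_0)\big)+\kappa^2\int_{t_0}^te^{-\kappa(t-\tau)}\Psi(\tau)\,d\tau .$$
The terms containing $\Psi$ are $O(1/\omega)$. The remaining term vanishes if $t_0=0$, and it is $O(e^{-\kappa\omega/(2c)})$ otherwise. ∎

The next lemma realizes an arbitrary system $\dot s=B\operatorname{sgn}(Cs)$ approximately. We call the components of $s$ *registers*.

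**Lemma 4.** Let $B,C$ be rational matrices of compatible sizes, and let $\epsilon>0$. For every sufficiently small rational $\kappa>0$, there are a constant $K$ and a signed network, with all thresholds equal to $e^{-t}$, that have the following property. From any rational $s^0$, one can compute a rational initial state for which there are Lipschitz functions $s,r$ with $s(0)=s^0$, $r(0)=\operatorname{sgn}(Cs^0)$ and
$$\dot s=Br+d,\qquad|d_i|\le\min\{\epsilon,K/|s_i|\}, \tag{6}$$
$$|r_k|\le2.1,\qquad|r_k-\operatorname{sgn}(Cs)_k|\le K/|(Cs)_k| . \tag{7}$$
For each $k$, there are two nodes $Y_k,Z_k$ such that $J_k=Z_k/50-Y_k$ and $\hat J_k=\hat Z_k/50-\hat Y_k$ satisfy
$$J_k=Ae^{-t}r_k,\qquad\dot J_k=-(1+\kappa)\hat J_k,\qquad A=\frac{49(1+\kappa)}{100\kappa}. \tag{8}$$
Moreover, every node state, multiplied by $e^t$, has a bounded derivative.

**Proof:** Append an identity block of rows to $C$ and matching zero columns to $B$. Let $E$ select the new rows, so that $EC$ is the identity. Choose a rational $\mu>0$ with $2\mu(\|B\|_\infty+1)<1$ and $\mu\|C\|_\infty<1$. Put
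$$\gamma=\frac{\mu A}{1+\kappa},\qquad B'=B+\frac{E}{2\gamma},$$
and take $\kappa$ so small that $\gamma\ge\max\{1,3/\epsilon\}$. The network has three vectors of nodes:
$$\begin{aligned}
\dot X&=-\hat X+\mu B'\hat J, & X(0)&=\gamma s^0,\\
\dot Z&=-(1+\kappa)\hat Z+\mu C\hat X, & Z(0)&=(\mu\gamma/\kappa)Cs^0,\\
\dot Y&=-(1+\kappa)\hat Y+\mu C\hat X/50,\quad & Y(0)&=Z(0)/50-A\operatorname{sgn}(Cs^0).
\end{aligned} \tag{9}$$
It satisfies (3), and $\dot J=-(1+\kappa)\hat J$.

Let $\varepsilon_X,\varepsilon_Y,\varepsilon_Z$ be the scaled errors, as in Lemma 3. Let $\rho_X,\rho_Y,\rho_Z$ solve the differential equation in (5), with initial values $\operatorname{sgn}s^0$, $\operatorname{sgn}(Cs^0)$ and $\operatorname{sgn}(Cs^0)$. Define
$$r=\frac{50\rho_Y-\rho_Z}{49},\qquad d=\frac{Er-\rho_X}{2\gamma},\qquad s(t)=s^0+\int_0^t(Br+d).$$
Then $|r_k|\le102/49<2.1$ and $|d_i|\le\epsilon$. Also, $\dot r$ and $\dot s$ are $O(1)$.

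Both $e^tJ$ and $Ar$ solve
$$\dot\Delta=-\kappa\Delta+(1+\kappa)(\varepsilon_Y-\varepsilon_Z/50),$$
and they agree at time $0$. This proves (8), and it gives $e^t\hat J=A(r-\dot r)/(1+\kappa)$. Since $\varepsilon_X=\rho_X/2+\dot\rho_X/(2\kappa)$, we have
$$\frac{d}{dt}(e^tX)=-\varepsilon_X+\gamma B'(r-\dot r)=\frac d{dt}\Big(\gamma s-\gamma B'r-\frac{\rho_X}{2\kappa}\Big).$$
Hence $e^tX=\gamma s+O(1)$, and $e^tX$ has derivative $O(1)$.

Next, $\zeta=e^tZ-(\mu\gamma/\kappa)Cs$ satisfies $\dot\zeta=-\kappa\zeta+O(1)$ and $\zeta(0)=0$. So $\zeta$ and $\dot\zeta$ are $O(1)$. It follows that $e^tZ$ and $e^tY=e^tZ/50-Ar$ also have derivatives $O(1)$. Therefore
$$e^t\dot X=-\gamma s+O(1),\quad e^t\dot Z=-\frac{\mu\gamma}{\kappa}Cs+O(1),\quad e^t\dot Y=-\frac{\mu\gamma}{50\kappa}Cs+O(1).$$
Lemma 3, applied to every node, gives the remaining bounds in (6) and (7). ∎

**Remark 1.** Without the hats, (9) is a stable linear cascade from $J$ to $X$ to $Z$. The feedback from the registers to $J$ is created entirely by the triggering errors.

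### 3.2 Simulation of the Machine

When the input of a relay is small, (7) says only that its output lies in $[-2.1,2.1]$. The following program is correct whatever such a relay does.

**Lemma 5.** There are $B,C,\epsilon$ and two distinguished relays $r_0,r_1$ with the following property. For each sufficiently small rational $\kappa>0$, there is a computable map $m\mapsto s^0$ such that, in Lemma 4:

(i) $r_0(0)+r_1(0)=0$, and $|r_0(t)-1|\le1/(2A)$ for all $t$;

(ii) if $\mathcal M$ does not halt on $m$, then $|r_0+r_1|<1$ at all times;

(iii) if $\mathcal M$ halts on $m$, then $r_0+r_1>3/2$ at some time.

**Proof:** Write $\langle f\rangle$ for the output of a relay whose input is the linear form $f$ of the registers. The registers are a reference $\sigma$, a flag $\chi$, a clock $(c_0,c_1,c_2)$, and two banks $\theta^0,\theta^1$, each with components indexed by $0,\dots,M$.

Extend the clock indices by $c_{k+3}=-c_k$ and $\langle c_{k+3}\rangle=-\langle c_k\rangle$. Put
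$$r_0=\langle\sigma\rangle,\qquad r_1=\langle\chi\rangle,\qquad w=\langle c_0\rangle-\langle c_1\rangle+\langle c_2\rangle .$$
The *content* of a bank is $V(\theta)=\Lambda(\theta_i-\theta_0)_{i\in[M]}$. Define the *targets* $f_i=2\phi_i\circ V$ and $f_i'=2\psi_i\circ V$ for $i\in[M]$, and $f_0=f_0'=0$. Choose an integer $\ell\ge1$ such that every target is bounded in magnitude by $\ell\max_i|\theta_i-\theta_0|$. Set
$$G=10\ell,\qquad\Gamma=1000G,\qquad\epsilon=1/(200\Gamma).$$
The matrices $B,C$ are given by the following equations, in which the perturbation $d$ is suppressed:
$$\begin{aligned}
\dot\sigma&=r_0,\\
\dot c_k&=\tfrac{\Gamma-1}2\langle c_{k+1}\rangle-\tfrac{\Gamma+1}2\langle c_{k+2}\rangle,\\
\dot\theta_i^j&=\langle f_i(\theta^{1-j})-\theta_i^j\rangle+\langle f_i'(\theta^{1-j})-\theta_i^j\rangle-\tfrac32r_0-G\big(r_0+(-1)^jw\big),\\
\dot\chi&=\langle HV(\theta^0)\rangle+2(w-r_0).
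\end{aligned} \tag{10}$$

Fix $\kappa$ and an integer $U\ge K/\epsilon$. Call a relay *decided* when its input has magnitude at least $U$. Replacing decided relays by their signs and dropping $d$ changes each right-hand side by at most $(\Gamma+1)\epsilon\le0.01$. At all times, (6) and (7) give
$$|\dot\theta^j_i-\dot\theta^j_0|\le9,\qquad|\dot\theta^j_i|\le10G,\qquad|\dot\chi|\le19 . \tag{11}$$
In particular, the targets move with speed at most $9\ell$.

Let $N=N_0(m+1)^2$ and $R=N(m+1)$. Here $N_0$ is an integer, independent of $m$, that is large compared with all constants fixed so far. The $O(\cdot)$ constants below do not depend on $N_0$, $m$ or $k$. The initial registers are
$$\sigma=N,\quad\chi=-N,\quad(c_0,c_1,c_2)=(\Gamma R,R,-U),\quad\theta^1=0,$$
together with an integer vector $\theta^0\in[-R,0]^{M+1}$ such that $\theta^0_0=-R$ and $V(\theta^0)=Nv_0^*$. Such a vector exists by the form of $\Lambda$. The register $\sigma$ increases, so $|r_0-1|\le K/N$. This proves (i).

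*Step 1: the clock.* We construct times $0=t_0<t_1<\cdots$ such that, with $T_k=c_k(t_k)$,
$$\frac{T_k}{2\Gamma}\le c_{k+1}(t_k)\le T_k,\qquad c_{k+2}(t_k)=-U,\qquad R+t_k\le\frac{2T_k}\Gamma . \tag{12}$$
This holds for $k=0$. Assume it for $k$. Then $c_k(t_k)$ and $c_{k+1}(t_k)$ are at least $R/4$, so both registers exceed $U$ on $[t_k,t_k+3U]$. While they do, $|\dot c_{k+2}-1|\le0.01$. Hence all three clock relays are decided at time $t_k+3U$.

From then on, the velocities of $c_k,c_{k+1},c_{k+2}$ are within $0.01$ of $-1,\Gamma,1$, until $c_k$ reaches $U$. Call that time $t_{k+1}$. For large $N_0$,
$$\frac{t_{k+1}-t_k}{T_k}\in[0.98,1.02],\qquad\frac{c_{k+2}(t_{k+1})}{T_k}\in[0.9,1.1],\qquad\frac{T_{k+1}}{\Gamma T_k}\in[0.9,1.1].$$
These bounds imply (12) for $k+1$. They also give $t_k\to\infty$ and $\log T_k=O(k+\log R)$.

Call $[t_k,t_{k+1}]$ *phase $k$*. After its first $3U$ time units, the clock relays are decided, and their signs give $w$ the value $(-1)^k$.

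*Step 2: the banks.* In phase $k$, call the bank with $j\equiv k\pmod2$ *stored* and the other bank *active*. Let $V_k$ be the content of the stored bank at time $t_k$. We assume inductively that, at time $t_k$, no register of the stored bank exceeds either of its targets by more than $U$. This is true for $k=0$.

After time $t_k+3U$, every register of the stored bank has velocity at most
$$4.2-1.5-2G+0.01\le-9\ell-1 .$$
Its two relay inputs are therefore at least $t-t_k-O(1)$ throughout the phase. By (7), the absolute deviation of each relay output from $1$ has integral $O(\log T_k)$ over the phase. The register itself decreases with speed at least $1$ after time $t_k+3U$, so (6) gives the same bound for the integral of the magnitude of its perturbation. All other terms in its equation are common to the whole bank and cancel in $V$. Thus
$$V(\theta^j(t))=V_k+O(\log T_k)\qquad\text{throughout phase }k. \tag{13}$$
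From time $t_k+O(1)$ on, these relays are also decided. The targets of the active bank then move with speed at most $6\ell\epsilon\le0.01$.

Let $e$ be a register of the active bank minus the smaller of its two targets, and consider the remainder of the phase.

- If $e\le-U$, the register has velocity at least $2-1.5-0.01=0.49$.
- If $e\ge U$, it has velocity at most $-1+2.1-1.5+0.01=-0.39$.

So $|e|$ decreases at rate at least $1/3$ whenever $|e|\ge U$. By (11), we have $|e(t)|\le11G(R+t)$. At time $t_k+O(1)$, this is at most $0.022T_k+O(1)$ by (12). Hence $|e(t_{k+1})|\le U$, which is the induction hypothesis for phase $k+1$. Together with (4) and (13), it also gives
$$V_{k+1}=2F(V_k)+O(k+\log R).$$

Put $v_k=V_k/(2^kN)$. By homogeneity, the errors in Lemma 2 are $\epsilon_k=O\big((k+\log R)/(2^kN)\big)$. Therefore
$$\sum_k(m+k+2)\epsilon_k=O\Big(\frac{(m+1)\log R}{N}\Big)=O\Big(\frac{\log N_0}{N_0}\Big).$$
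For large $N_0$, Lemma 2 applies for every $m$.

*Step 3: the flag.* In an even phase $k$, (13) gives
$$HV(\theta^0)=2^kN\,Hv_k+O(k+\log R).$$
The corresponding relay is thus decided. Its sign is positive exactly when $\mathcal M$ halts within $k$ steps. After the first $3U$ time units of the phase, $\dot\chi$ is within $0.01$ of that sign. After the first $3U$ time units of an odd phase, $\dot\chi\le2.1-4+0.01<-1$.

If $\mathcal M$ does not halt, then $\chi$ has a net decrease over each phase, and $\chi\le-N+57U\le-U$ at all times. This proves (ii).

If $\mathcal M$ halts, then (11) and (12) show, for all large even $k$, that
$$\chi(t_{k+1})\ge-N-19t_k+0.97T_k-O(1)\ge T_k/2\ge U .$$
This proves (iii). ∎

From now on, $\kappa$ is also so small that $A\ge10^6$. We add a *switch* node
$$\dot S=-3\hat S-(1+\kappa)(\hat J_0+\hat J_1),\qquad S(0)=0, \tag{14}$$
with threshold $\frac32Ae^{-t}$. Its row satisfies (3), because $2.04(1+\kappa)<3$.

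**Lemma 6.** If $\mathcal M$ does not halt on $m$, the switch has no event after time $0$. Otherwise it has a first event $t_*>0$, and
$$\hat S=\tfrac32Ae^{-t_*}\qquad\text{on }[t_*,t_*+0.1].$$
In both cases, $|\hat S(t)|\le7Ae^{-t}$ for all $t$.

**Proof:** Until the first event after time $0$, (8) and Lemma 5(i) give $S=Ae^{-t}(r_0+r_1)$. By Lemma 5, such an event occurs exactly when $\mathcal M$ halts. The value then broadcast is positive, since $r_0+r_1\ge0.99-2.1>-3/2$.

The last term in (14) is bounded in magnitude by $5Ae^{-t}$. From $t_*$ until the next event, we therefore have $|\dot S|\le10Ae^{-t_*}$. Since $1<\frac32e^{-0.1}$, the next event cannot occur within $0.1$ time units.

Finally, $\big|\frac d{dt}(e^tS)+2e^tS\big|\le4.5A+5A$. Hence $|e^tS|\le5A$, and the last claim follows. ∎

## 4 UNDECIDABILITY

### 4.1 Strongly Connected Digraphs

For strongly connected digraphs and linear output, consensus always holds. Our first main result concerns the way in which it is reached.

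**Theorem 1.** Consider (1)–(2) with $p=1$, $g(x)=x$ and $\beta_i=2$ for all $i$.

(i) There are a strongly connected digraph with rational weights and an agent in it such that, with $\alpha_i=1$ for all $i$, the following problem is undecidable: given a rational $x(0)$, does this agent have an event after time $0$?

(ii) For every $\lambda\in(0,1/2)$, there are a strongly connected digraph with rational weights, rational gains $\alpha_i$, and a computable map from $m$ to rational initial states with the following property. If $\mathcal M$ does not halt on $m$, then $\max_i|x_i(t)-\nu|$ is at most a constant multiple of $(1+t)e^{-t}$. If $\mathcal M$ halts on $m$, it is at least $e^{-\lambda t}$ for all large $t$.

**Proof:** In a mirror digraph, let the leader listen to every other agent with weight $1$. The digraph becomes strongly connected. The execution in Lemma 1 is unchanged, because the broadcasts of $i^+$ and $i^-$ cancel in the leader's input. It tends to $0$, so $\nu=0$. It thus suffices to construct signed networks.

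(i) Take (9) and (14), and replace $S$ by $2S/(3A)$. This preserves (3) and makes all thresholds equal to $e^{-t}$. Lemma 6 gives the claim.

(ii) Let $\Phi$ be the set of $\varphi\in L^\infty[0,\infty)$ with $|\varphi|\le7$ and with $\varphi\ge1$ on $[0,0.1]$. This set is weak-$*$ compact. For $\lambda'<1$, the functional
$$\mathcal L_{\lambda'}\varphi=\int_0^\infty e^{-(1-\lambda')\tau}\varphi(\tau)\,d\tau$$
is weak-$*$ continuous. By analyticity and injectivity of the Laplace transform, each $\varphi\in\Phi$ has $\mathcal L_{\lambda'}\varphi\ne0$ for some rational $\lambda'\in(0,\lambda)$. Compactness gives finitely many rationals $\lambda_j\in(0,\lambda)$ and a constant $c>0$ such that
$$\max_j|\mathcal L_{\lambda_j}\varphi|\ge c\qquad\text{for all }\varphi\in\Phi .$$
These numbers depend only on $\lambda$, so we may choose $\kappa$ with $Ac>4$.

Add to (9) and (14) the nodes
$$\dot Q_j=\lambda_j(-\hat Q_j+\hat S/2),\qquad Q_j(0)=0,$$
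with thresholds $e^{-t}$. If $\mathcal M$ does not halt, they stay at $0$, and Lemmas 4 and 6 give the upper bound.

If $\mathcal M$ halts, they stay at $0$ until $t_*$, and
$$\lim_{t\to\infty}e^{\lambda_jt}Q_j(t)=\lambda_j\int_{t_*}^\infty e^{\lambda_jt}\big(\hat S/2-(\hat Q_j-Q_j)\big)\,dt .$$
By Lemma 6, the function $\varphi(\tau)=e^{t_*+\tau}\hat S(t_*+\tau)/A$ belongs to $\Phi$. For some $j$, the limit therefore has magnitude at least
$$\lambda_je^{-(1-\lambda_j)t_*}(Ac/2-2)>0 .$$
Since $\lambda_j<\lambda$, the lower bound follows. ∎

**Remark 2.** Remark 4 of [1] asks how $\alpha_i$ and $\beta_i$ affect the inter-event times and the decay rate. By Theorem 1, no algorithm that is given the complete rational data can decide whether the first inter-event time of an agent is finite. Nor can one approximate the exponential decay rate of the execution within any fixed factor.

### 4.2 Directed Spanning Trees

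We now turn to saturated outputs with the average on the saturation level. For comparison, we first treat continuous communication. The coordinates then decouple, so it is enough to take $p=1$, and by symmetry $\nu=1$. The proof adapts the odometer argument for the divisible sandpile [14].

**Proposition 1.** Consider $\dot x=-L\operatorname{sat}(x)$ with $p=1$ and $\nu=1$ on a digraph with a directed spanning tree. Let $q$ be the unique solution of $Lq=\mathbf 1-x(0)$ with $\min_{i\in\mathcal R}q_i=0$. Then consensus is reached if and only if $q_i\ge0$ for all $i$.

**Proof:** The vector $q$ exists because $\xi^\top(\mathbf 1-x(0))=0$. Put
$$q(t)=q-\int_0^t\big(\mathbf 1-\operatorname{sat}(x)\big).$$
Then $q(t)$ is nonincreasing, and $Lq(t)=\mathbf 1-x(t)$. At an index where $q(t)$ is minimal, we have $x_i\ge1$ and hence $\dot q_i=0$. So $\min_iq_i(t)$ is constant. The same argument applies to the minimum over $\mathcal R$.

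It follows that $q(t)$ converges to some $q^\infty$, and so $x(t)$ converges. Since $\mathbf 1-\operatorname{sat}(x)$ is integrable, $Lq^\infty\le0$. As $\xi^\top L=0$, equality holds on $\mathcal R$. Thus $q^\infty$ is constant on $\mathcal R$, and this constant is $0$.

Because $Lq^\infty\le0$, a maximum of $q^\infty$ at one agent is shared by all agents to which it listens. The maximum is therefore attained on $\mathcal R$, and $q^\infty\le0$. Consensus is equivalent to $q^\infty=0$, hence to $\min_iq_i^\infty=0$, and hence to $\min_iq_i=0$. ∎

For rational data, this test takes polynomial time. Our second main result shows that no test exists for the event-triggered system.

**Theorem 2.** Consider (1)–(2) with $p=2$, $g=\operatorname{sat}$ and $\beta_i=2$ for all $i$. There are a fixed digraph, with rational weights and a directed spanning tree, and a computable map from $m\in\mathbb N$ to rational initial states and gains $\alpha_i$, such that:

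(i) $x_i(0)\in[-1,1]^2$ for all $i$, $\nu=(1,0)$, and all but two of the $\alpha_i$ are equal;

(ii) consensus is reached if and only if $\mathcal M$ does not halt on $m$.

In particular, consensus on this digraph is undecidable.

**Proof:** We add agents that approach the saturation level in their first coordinate. Their second coordinate makes them broadcast often enough to avoid overshooting. If the switch fires, one of them falls silent for too long.

*Step 1: the construction.* Add to (9) and (14) a node $P$ and *detectors* $D_j$, $j=80,\dots,125$, all with threshold $e^{-t}$:
$$\begin{aligned}
\dot P&=-\hat P+\tfrac23\hat S, & P(0)&=0,\\
\dot D_j&=-101\hat D_j+\frac{10^5}A(\hat J_0+\hat P)+\frac{20j}{3A}\hat S,\quad & D_j(0)&=1000 .
\end{aligned} \tag{15}$$
These rows satisfy (3). Let $W$ be the matrix of the whole network and $\mathsf x$ the vector of its nodes. We use its mirror digraph, which does not depend on $m$.

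Put $\eta=(1+\|\mathsf x(0)\|_\infty+\frac32A\|W\|_\infty)^{-1}$, and multiply all thresholds by $\eta$. Place the leader at $(1,0)$, with threshold $\eta e^{-t}$. Write the state of agent $i^\pm$ as
$$(1-\eta z_i,\ \pm\eta\,\mathsf x_i),$$
with $z_i(0)=10^{-3}$ for detectors and $z_i(0)=0$ otherwise. This gives (i).

By Lemma 1(ii), the second coordinates never saturate and tend to $0$. Nobody listens to a detector. All other agents therefore keep their first coordinate at $1$ and behave as in the signed network.

Write $z_j$ for the variable $z$ of detector $D_j$. This detector obeys (15) and
$$\dot z_j=-101\hat z_j,$$
where $\hat z_j$ is the last sampled value of $z_j^+$. It broadcasts when
$$\|(\hat z_j-z_j^+,\ \hat D_j-D_j)\|=e^{-t}.$$
Each $z_j$ is nonincreasing, and consensus holds exactly when all $z_j$ tend to $0$.

*Step 2: before the switch fires.* Set $t_*=\infty$ if $\mathcal M$ does not halt. Before $t_*$, we have $\hat S=\hat P=0$, and all detectors have the same trajectory. By (8) and Lemma 5(i), at all times
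$$|e^t\hat J_0-A|\le2 . \tag{16}$$
Put $\zeta=e^tD_j-1000$ and $\varepsilon=e^t(\hat D_j-D_j)$. Then $\zeta(0)=0$, $|\varepsilon|\le1$, and $|\dot\zeta+100\zeta+101\varepsilon|\le0.2$. Hence $|\zeta|\le1.012$, and up to time $t_*$,
$$\Omega(t):=101e^t\hat D_j-10^5=1000+101(\zeta+\varepsilon)\in[796,1204].$$
By (15) and (16), $\dot D_j\le-795e^{-t}$ before $t_*$.

Let $t\le t_*$, and let $t'\le t$ be the detector's latest event. Then
$$e^{-t}\ge\hat D_j-D_j(t)\ge795e^{-t}(t-t'), \tag{17}$$
so $t-t'\le1/795$. Since $z_j(t)=z_j(t')\big(1-101(t-t')\big)$ whenever $z_j(t')>0$, induction over the events gives
$$0<z_j(t)\le10^{-3}e^{-101t}\qquad\text{for }t\le t_* . \tag{18}$$
If $\mathcal M$ does not halt, consensus follows.

*Step 3: after the switch fires.* Suppose that $\mathcal M$ halts, and write $t=t_*+\tau$ with $0\le\tau\le0.01$. By Lemma 6 and variation of constants in (15),
$$|e^{t_*}\hat P-A(1-e^{-\tau})|\le(1+\tau)e^{-\tau}\le1 .$$
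Together with (16), this gives $|e^{t_*}(\hat J_0+\hat P)-A|\le3$.

Choose $j\in\{80,\dots,125\}$ with $20\le10j-\Omega(t_*)\le30$. Consider the error vector
$$E=(E_1,E_2)=e^{t_*}(\hat z_j-z_j^+,\ \hat D_j-D_j)$$
until the next event of this detector. By (15),
$$|\dot E_2-(\Omega(t_*)-10j)|\le0.3,\qquad\text{so}\qquad-31\le\dot E_2\le-19 .$$
By (17), $E_2\ge0$ at $\tau=0$, and therefore $E_2\ge-0.31$. By (17) and (18), $0<e^{t_*}\hat z_j\le0.002$. Thus $0\le E_1\le0.002$ and $|\dot E_1|\le0.21$.

Whenever $\|E\|\ge0.9$, it follows that $E_2\ge0.99\|E\|$, and so $\frac d{d\tau}\|E\|\le-18$. Since $\|E\|\le1$ at $\tau=0$, we get
$$\|E\|\le\max\{0.9,\,1-18\tau\}<e^{-\tau}\qquad\text{for }0<\tau\le0.01 . \tag{19}$$
The detector therefore has no event in $(t_*,t_*+0.01]$, and
$$z_j(t_*+0.01)\le\hat z_j(t_*)\,(1-1.01)<0 .$$
Since $z_j$ is nonincreasing, consensus fails. ∎

From every initial state in Theorem 2, the continuous protocol stays in the unsaturated range and reaches consensus. The failures are caused by event triggering.

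**Remark 3.** The estimates use only that errors never exceed their thresholds and that events after time $0$ occur on the thresholds. They therefore also cover the reading of [1] in which touching does not trigger, provided that simultaneous events are resolved in the same way for $i^+$ and $i^-$. In Step 3, one then takes the values held just before $t_*$. Inequality (19) shows that the chosen detector does not trigger at $t_*$ either.

**Remark 4.** Scalar states suffice if the saturation levels may differ, as in [2, 3] and Remark 1 of [1]. Use the mirror digraph of (9) and (14), and delete the copy of the switch with the plus sign. With $\eta$ defined as above, place the leader at $1$ and agent $i^\pm$ at $1\pm\eta\,\mathsf x_i$. Give the remaining switch agent saturation level $1$, and all other agents level $2$. The switch now samples $\min\{\max\{S,0\},2/\eta\}$, so $\hat S\ge0$, and
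$$S(t)=Ae^{-t}(r_0+r_1)-3\int_0^t\hat S .$$
Thus $S\to0$ exactly when the switch never broadcasts a positive value. By Lemma 5, this happens exactly when $\mathcal M$ does not halt.

## 5 EXAMPLE

The overshoot in Step 3 can be seen in a two-agent example that is solvable by hand. Let $p=1$ and $g=\operatorname{sat}$. A leader stays at $1$, and a follower starts at $0$ and listens to it with weight $1$. Proposition 1 gives $q=(0,1)^\top$, so the continuous protocol reaches consensus.

Now apply (2) with $\alpha=10$ and $\beta=2$. Until its first event after time $0$, the follower has state $t$ and error $\min\{t,1\}$. This event occurs at $t=\frac12\ln10\approx1.151$. Both broadcast values then equal $1$, and the follower stays at $\frac12\ln10$ forever. In the network of Theorem 2, whether such an overshoot ever occurs depends on whether $\mathcal M$ halts.

## 6 CONCLUSION

We showed that the triggering errors of the controller in [1] can simulate a counter machine on a fixed digraph. For two-dimensional agents with a common saturation level, the boundary case left open in [1] therefore has no decidable characterization. For scalar agents with linear output on strongly connected digraphs, the occurrence of events and the decay rate are not computable in general either.

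The constructed initial states have an exact mirror symmetry, and the results make no claim about generic initial states. We do not know whether the boundary case is decidable for scalar agents with a common saturation level.
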